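# Sharp Local Robustness Bounds for Bayesian Inference under Observed Likelihoods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the largest variation distance between two posterior densities when the log ratio of their priors has prescribed smoothness and the observed likelihood is arbitrary. We bound this distance through a one dimensional differential equation, driven by the separation profile of the posterior that has been calculated. The bound implies Smith's local robustness theorem. For a Gaussian posterior it is the exact worst case, in every dimension and for every concave modulus of smoothness, and we construct the least favourable priors. For every posterior it is within a factor of 80 of the worst case, once that is below a threshold of order $1/\log\log\Delta$, where $\Delta$ is the global density ratio separation of the priors. We deduce exact asymptotic constants, optimal rates, and a necessary and sufficient condition for robustness that does not require the posterior to concentrate on a ball.

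## 1 Introduction

Suppose that an analysis is run with a prior density $f_0$, when careful elicitation would have produced $g_0$. Following Smith [16] we call these the *functioning* and the *genuine* prior. Both are updated with the same observed likelihood, which may be misspecified. This gives posterior densities $f_n,g_n$ with distributions $F_n,G_n$. We measure the error by the variation distance $d_V(f_n,g_n)=\int|f_n-g_n|$, which controls the loss of expected utility in every bounded decision problem.

Write $h=\log(g_0/f_0)$. Assume that the oscillation of $h$ is at most $\log(1+\Delta)$ over the parameter space, and at most $2M\rho^a$ over a ball $B(\theta_0,\rho)$, where $0<a\le1$. Let $\alpha_n(\rho)$ be the mass that $F_n$ places outside this ball. The main theorem of [16] (Theorem 10 there, with $p=2a$) states that

$$d_V(f_n,g_n)\le \exp\{2M\rho^a\}-1+2(1+\Delta)\alpha_n(\rho). \tag{1}$$

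Theorem 17 of [16] replaces $\Delta$ by a constant $K$ for which $g_n\le Kf_n$. These results were developed further in [17], [18]. They need no assumption on the likelihood, but they use a single radius, deteriorate with dimension, and have no matching lower bound.

Sharp results are known at two extremes. If only the global oscillation $L$ of $h$ is controlled, we are in a density ratio class [8] and the best bound is $2\tanh(L/4)$: see Cohen and Fausti [6]. If only the Lipschitz constant of $h$ is controlled and $F_n$ is strongly log-concave, Gopi, Lee and Liu [9] proved, in work on differential privacy, that a Gaussian shift is the worst case. Neither result gives the worst case under a Hölder condition, or under both conditions of (1) together.

For general posteriors, the stability bounds of Sprungk [19] and Cvetković and Lie [7] can be applied with $F_n$ in the role of the prior. They compare $d_V(f_n,g_n)$ with an $L^1(F_n)$ norm of one given $h$. The upper and lower constants can differ by a factor $1+\Delta$, and the maximisation over $h$ remains to be done. Prior sensitivity has also been measured in Wasserstein distance [12] and in Fisher divergence [15].

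Here we prove one inequality that contains (1) and both sharp results above. We show that it is exact for Gaussian posteriors under every concave modulus of smoothness. We also show that it is nearly exact for each individual posterior, whatever its form. The loss is at most a factor of order $\log\log\Delta$, and at most 80 once the worst case is small.

The bound is defined in Section 2 and its elementary properties are given in Section 3. Section 4 describes the smoothness classes and the posteriors for which it is exact. The main theorem is in Section 5, and Section 6 applies it to some standard families. The longer proofs are in the Appendix.

## 2 Density ratio neighbourhoods and separation profiles

The observed likelihood $p_n\ge0$ is any measurable function on $\Theta$ with $0<\int p_nf_0<\infty$. For a pseudometric $\delta$ write $\delta(A,B)=\inf\{\delta(\theta,\phi):\theta\in A,\phi\in B\}$.

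**Definition 1** *A* tolerance *is a finite valued pseudometric $\delta$ on $\Theta$ such that $\delta(\cdot,A)$ is measurable for each non-empty measurable $A$. A measurable function $h$ is* admissible *if $|h(\theta)-h(\phi)|\le\delta(\theta,\phi)$ for all $\theta,\phi$. The neighbourhood $\mathcal N(\delta)$ consists of the densities $g_0=e^hf_0$ with $h$ admissible and $\int p_ng_0<\infty$. Put*

$$D_n=\sup_{g_0\in\mathcal N(\delta)}d_V(f_n,g_n),\qquad L=\sup_{\theta,\phi}\delta(\theta,\phi)\le\infty .$$

Every continuous pseudometric is a tolerance. Every bounded admissible $h$ gives a member of $\mathcal N(\delta)$ after a constant is added. Bayes' rule gives $g_n\propto e^hf_n$, which is the isoseparation property of [16].

In place of $\alpha_n$ we summarise $F_n$ by Gromov's separation distance [10].

**Definition 2** *The* separation profile *of $F_n$ is*

$$S_n(u,v)=\sup\{\delta(A,B):F_n(A)\ge u,\ F_n(B)\ge v\},\qquad 0<u,v<1 .$$

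The profile is symmetric, non-increasing in each argument, and zero when $u+v>1$.

**Definition 3** *Let $0<q<1$ and $\kappa>0$. A $\kappa$-path for $q$ is a strictly increasing function $u:(0,q)\to(0,1-q)$ such that*

$$\kappa\,u'(v)\ge\exp S_n(u(v),v)\quad\text{for almost every }v. \tag{2}$$

*Let $\kappa_n(q)$ be the infimum of the $\kappa$ for which a $\kappa$-path exists, and set*

$$\Psi_n(q)=\frac{\kappa_n(q)}{1+\kappa_n(q)},\qquad V_n=2\sup_{0<q<1}\{\Psi_n(q)-q\}.$$

*If there is no path, put $\kappa_n(q)=\infty$ and $\Psi_n(q)=1$.*

A path pairs each upper quantile of $g_n/f_n$ with a lower one. We shall see that $\kappa_n(q)$ bounds the genuine posterior odds of any event whose functioning posterior probability is $q$. Replacing $S_n$ by a larger function can only increase $\Psi_n$ and $V_n$.

## 3 Some basic properties of $\Psi_n$ and $V_n$

### 3.1 A bound along a chord

Any path gives an upper bound, so the equation need not be solved exactly.

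**Lemma 4** *Let $\mu_q=\int_0^1\exp S_n((1-q)t,qt)\,dt$. Then*

$$\kappa_n(q)\le\frac{q\mu_q}{1-q},\qquad \Psi_n(q)-q\le q(1-q)(\mu_q-1).$$

**Proof.** Assume $\mu_q<\infty$. Put $\kappa=q\mu_q/(1-q)$ and

$$u(v)=\frac{1-q}{\mu_q}\int_0^{v/q}\exp S_n((1-q)t,qt)\,dt .$$

The integrand is non-increasing, so $u(v)\ge(1-q)v/q$. Hence, almost everywhere, $\kappa u'(v)=\exp S_n((1-q)v/q,v)\ge\exp S_n(u(v),v)$. Finally $\kappa/(1+\kappa)-q=q(1-q)(\mu_q-1)/\{1+q(\mu_q-1)\}$ and $\mu_q\ge1$. ■

Using only $\mu_q\le e^L$ in the first inequality and maximising over $q$ gives $V_n\le2\tanh(L/4)$, the bound of [6].

### 3.2 Links to the concentration function

Put $s_n(v)=S_n(1/2,v)$. The concentration function of $F_n$ [11] is

$$\beta_n(r)=\sup\{F_n(\delta(\cdot,A)>r):F_n(A)\ge1/2\},\qquad r\ge0 .$$

From the definitions, $v<\beta_n(r)$ implies $s_n(v)>r$, which in turn implies $v\le\beta_n(r)$. So $\{v:s_n(v)>r\}$ has length $\beta_n(r)$, and we may define

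$$I_n=\int_0^{1/2}\big(e^{s_n(v)}-1\big)\,dv=\int_0^\infty e^r\beta_n(r)\,dr. \tag{3}$$

Throughout, $x/(1+x)$ is read as 1 when $x=\infty$.

**Lemma 5** $I_n/(1+I_n)\le V_n\le2I_n$.

**Proof.** A $\kappa$-path for $q=1/2$ has $u<1/2$, so integrating (2) gives $\kappa/2\ge1/2+I_n$. This yields the lower bound.

For the upper bound assume $I_n<\infty$. Let $F_n(A)\ge u$ and $F_n(B)\ge v$, and let $m$ be a median of $H=\delta(\cdot,A)$. The set $\{H\ge m\}$ is at distance at least $m$ from $A$. The set $\{H\le m\}$ is at distance at least $\delta(A,B)-m$ from $B$. Therefore $S_n(u,v)\le s_n(u)+s_n(v)$.

Let $P(v)=\int_0^ve^{s_n}$, $Q(u)=\int_0^ue^{-s_n}$ and $\kappa=P(q)/Q(1-q)$. The function $u=Q^{-1}(P/\kappa)$ satisfies $\kappa u'(v)=\exp\{s_n(u(v))+s_n(v)\}$ outside a countable set, so it is a $\kappa$-path. Also $P(q)\le q+I_n$ and $Q(1-q)\ge1-q-I_n$. Hence

$$\Psi_n(q)\le\frac{q+I_n}{q+I_n+Q(1-q)}\le q+I_n .\qquad■$$

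## 4 Smoothness and isoperimetry

Let $\Theta=\mathbb R^k$ with Euclidean distance. A *modulus* is a continuous, concave, non-decreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. It defines the tolerance $\delta(\theta,\phi)=\omega(\|\theta-\phi\|)$. The conditions of (1), imposed on all balls, say exactly that $h$ is admissible for

$$\omega_*(t)=\min\{2M(t/2)^a,\ \log(1+\Delta)\}. \tag{4}$$

We take $M,\Delta>0$.

**Definition 6** *Let $X$ have a symmetric, strictly positive, log-concave density on $\mathbb R$, and define $z(u)$ by $\mathbb P(X>z(u))=u$. A distribution $F$ on $\mathbb R^k$ is $X$-*concentrated *if*

$$\operatorname{dist}(A,B)\le(z(u)+z(v))_+\quad\text{whenever }F(A)\ge u,\ F(B)\ge v .$$

*It is $X$-*extremal *if, in addition, some 1-Lipschitz function $T$ has the law of $X$ under $F$.*

If $F_n$ is $X$-concentrated then

$$S_n(u,v)\le\omega\big((z(u)+z(v))_+\big). \tag{5}$$

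If it is $X$-extremal, the sets $\{T\le-z(u)\}$ and $\{T\ge z(v)\}$ give equality.

**Example 7** Let $Z$ be standard normal with distribution function $\Phi$. Suppose $F$ has density $e^{-U}$, with $U(\theta)-\|\theta\|^2/(2\sigma^2)$ convex. The Gaussian isoperimetric inequality of Borell [5] and Sudakov and Tsirelson, as extended in [2], says that the $r$-neighbourhood of $A$ has mass at least $\Phi(\Phi^{-1}(F(A))+r/\sigma)$. So $F$ is $\sigma Z$-concentrated. A Gaussian distribution whose covariance matrix has largest eigenvalue $\sigma^2$ is $\sigma Z$-extremal, with $T$ its centred first principal component.

For a log-concave law on $\mathbb R$, a half-line minimises the mass of the $r$-neighbourhood among sets of given mass [4]. Hence the law of every $X$ in Definition 6, such as a logistic or Laplace law, is itself $X$-extremal.

## 5 Variation distance and separation profiles

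### 5.1 Sharp bounds

**Theorem 8** *Let $\delta$ be any tolerance and $p_n$ any observed likelihood.*

*(i) If $g_0\in\mathcal N(\delta)$ and $0<F_n(A)<1$, then $G_n(A)\le\Psi_n(F_n(A))$. Consequently*

$$D_n\le V_n\le2I_n .$$

*(ii) Suppose that $\delta$ is given by a modulus $\omega$ and that $F_n$ is $X$-extremal, for instance Gaussian. Then for every $0<q<1$*

$$\sup_{g_0\in\mathcal N(\delta)}G_n(T>z(q))=\Psi_n(q),\qquad\text{and so}\qquad D_n=V_n .$$

*If $\omega$ is bounded, the supremum is attained, and $\kappa_n(q)$ is the unique $\kappa$ for which*

$$\kappa\,u'(v)=\exp\omega\big(z(u(v))+z(v)\big),\qquad u(0)=0,\quad u(q)=1-q \tag{6}$$

*has an increasing solution. For every modulus, with $\xi=\omega(2|X|)$,*

$$\mathbb E\tanh(\xi/2)\le D_n\le\tfrac12\,\mathbb E\big(e^\xi-1\big). \tag{7}$$

*(iii) If $L<\infty$ then, with no assumption on $F_n$,*

$$D_n\ge\min\left\{\frac{I_n}{40},\ \frac1{13\log(6+6L)}\right\}.$$

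*In particular $D_n\le V_n\le80D_n$ whenever $D_n<1/\{13\log(6+6L)\}$.*

**Proof.** See the Appendix. ■

Since $V_n\le2$, part (iii) gives $V_n\le\max\{80,\,26\log(6+6L)\}\,D_n$ in all cases. For the modulus (4) we have $L=\log(1+\Delta)$, so this factor is below 120 even when $\Delta=10^6$. By (5), the exact value in (ii) is also an upper bound for every $X$-concentrated posterior.

To recover (1), suppose that $\delta\le\log(1+\Delta)$ everywhere and $\delta\le2M\rho^a$ within $B(\theta_0,\rho)$. Under the conditions of (1) this holds for $\delta(\theta,\phi)=|h(\theta)-h(\phi)|$. If $\alpha_n(\rho)<v\le1/2$, both sets in the definition of $s_n(v)$ meet the ball, so $s_n(v)\le2M\rho^a$. Therefore

$$V_n\le 2I_n\le\exp\{2M\rho^a\}-1+2\Delta\,\alpha_n(\rho),$$

which is at most the right side of (1).

The one-sided tail condition can be treated by the same method.

**Theorem 9** *If $g_0\in\mathcal N(\delta)$ and $g_n\le Kf_n$, then*

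$$d_V(f_n,g_n)\le2\int_0^{1/2}\min\{e^{s_n(v)}-1,\ K\}\,dv .$$

**Proof.** See the Appendix. ■

The right side is $2I_n$ for the tolerance $\min\{\delta,\log(1+K)\}$. So the preceding calculation also recovers the bound in Theorem 17 of [16].

In fixed dimension the order of $D_n$ is determined by $\alpha_n$, provided that all radii are used together. No tail condition on the priors is needed.

**Theorem 10** *Let $\delta$ be given by a modulus $\omega$ on $\mathbb R^k$, possibly unbounded. Let $\theta_0$ be a vector of coordinatewise medians of $F_n$, and put*

$$R_n=\int\big(e^{\omega(\|\theta-\theta_0\|)}-1\big)\,dF_n=\int_0^\infty\alpha_n(\rho)\,de^{\omega(\rho)} .$$

*Then $\min\{1,R_n\}/(9k)\le D_n\le2R_n$.*

**Proof.** See the Appendix. ■

### 5.2 Robustness without concentration on a ball

**Corollary 11** *Let the parameter space and tolerance vary with $n$, with $L$ bounded. Then $D_n\to0$ if and only if $\beta_n(r)\to0$ for every $r>0$.*

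**Proof.** By Theorem 8, $D_n\to0$ if and only if $I_n\to0$. The functions $\beta_n$ are non-increasing, bounded by $1/2$, and zero beyond $L$. Now use (3). ■

Thus robustness holds exactly when the functioning posteriors form a Lévy family [10], [11]. In growing dimension this is much weaker than concentration on a ball. With modulus (4) it holds for $N(0,n^{-1}\mathrm{Id}_k)$ however fast $k$ grows.

**Example 12** Concentration near finitely many points is not sufficient. Let $f_0$ be uniform on $[-2,2]$, let $g_0\propto e^\theta$ there, and let $F_n$ converge weakly to equal atoms at $\pm1$. Then $d_V(f_n,g_n)\to\tanh1$, because the prior ratio reweights the two modes. So the multimodal extension in Theorem 18 of [16] needs a further hypothesis, such as equality of $g_0/f_0$ across the modes.

## 6 Examples of worst case distances

### 6.1 Gaussian and asymptotically Gaussian posteriors

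**Example 13 (Gaussian)** Let $F_n$ be Gaussian with largest covariance eigenvalue $\sigma^2$, and take the modulus (4). Then $\xi=\min\{2M\sigma^a|Z|^a,L\}$, and both sides of (7) equal $\frac12\mathbb E\xi+O(\mathbb E\xi^2)$. Hence

$$D_n=M\sigma^a\,\mathbb E|Z|^a+O(\sigma^{2a}), \tag{8}$$

with an implied constant depending only on $M,a,\Delta$. For instance take $M=1$, $a=1/2$, $\Delta\ge1$ and covariance $10^{-4}\mathrm{Id}_k$. Then (7) gives $0.081<D_n<0.091$ for every $k$. When $k=100$ the bound (1) exceeds $0.87$ for every ball.

For the linear modulus $\omega(t)=Mt$ the variables in (6) separate, giving $\kappa=\int_0^qe^{Mz}\big/\int_0^{1-q}e^{-Mz}$. Thus $G_n(A)\le\Phi(\Phi^{-1}(F_n(A))+M\sigma)$ for every $\sigma Z$-concentrated posterior. This recovers the inequality of [9].

**Example 14 (Asymptotic normality)** Fix $k$ and the modulus (4). Suppose that, for some centres $\theta_n$, the law of $\sqrt n(\theta-\theta_n)$ under $F_n$ has bounded second moments and converges weakly to a non-degenerate $N(0,\Sigma)$. The model need not be correct. If $\sigma^2$ is the largest eigenvalue of $\Sigma$, then

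$$n^{a/2}D_n\to M\sigma^a\,\mathbb E|Z|^a .$$

To see this, shift an admissible $h$ so that $h(\theta_n)=0$, whence $|h|\le L$. Expanding $e^h$ gives, uniformly in $h$,

$$d_V(f_n,g_n)=\mathbb E|h-\mathbb Eh|+O(\mathbb Eh^2),\qquad \mathbb Eh^2=O(n^{-a}),$$

with expectations under $F_n$. The same holds with $N(\theta_n,\Sigma/n)$ in place of $F_n$. By uniform integrability, these two laws have a coupling $(\theta,\tilde\theta)$ with $\mathbb E\|\theta-\tilde\theta\|=o(n^{-1/2})$. Their values of $\mathbb E|h-\mathbb Eh|$ therefore differ by at most $2\omega_*(\mathbb E\|\theta-\tilde\theta\|)=o(n^{-a/2})$. Now apply (8).

### 6.2 Heavy tailed and log-concave posteriors

**Example 15 (Cauchy)** Let $F_n$ be Cauchy with scale $\sigma\to0$, and take (4) with $a=1$. Then $\alpha_n(\rho)$ has order $\min\{1,\sigma/\rho\}$. By Theorem 10, $D_n$ has exact order $\sigma\log(1/\sigma)$. The order obtainable from (1) is $\sqrt\sigma$.

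**Example 16 (Log-concave)** Let $F_n$ have any log-concave density on $\mathbb R^k$, with largest covariance eigenvalue $\sigma^2$. Then for every modulus

$$c_1\min\{1,\omega(\sigma)\}\le D_n\le c_2\min\{1,\omega(\sigma)\},$$

where $c_1,c_2>0$ are absolute constants.

The upper bound uses the recent resolution of the Kannan–Lovász–Simonovits conjecture: the Poincaré constant of $F_n$ is at most an absolute multiple of $\sigma^2$ [3, Theorem 1.1]. By the Gromov–Milman inequality [11, Section 3.1], there is then an absolute $C$ such that the points at distance at least $t$ from a set of mass at least $1/2$ have mass at most $e^{-t/(C\sigma)}$. Hence

$$s_n(v)\le\omega(C\sigma\log(1/v))\le\omega(\sigma)\{1+C\log(1/v)\}.$$

So $I_n\le e^{\omega(\sigma)}/\{1-C\omega(\sigma)\}-1$ when $C\omega(\sigma)<1$. Together with $D_n\le2$ this gives the upper bound.

For the lower bound, the first principal component has density at most $1/\sigma$ [13, Lemma 5.5]. It therefore exceeds its median by $\sigma/4$ with probability at least $1/4$. Lemma 18 below then applies with $J_n\ge\omega(\sigma/4)/4\ge\omega(\sigma)/16$.

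### 6.3 Discussion

Over a smoothness neighbourhood of priors, robustness is governed by how far apart two sets of appreciable posterior mass can lie. In fixed dimension this is comparable with the radius of a credible ball. In high dimension it can be far smaller.

Three limitations remain. Equality $D_n=V_n$ is proved only for extremal posteriors. The constants in Theorem 8(iii) are not claimed to be optimal, although Example 20 shows that some dependence on $L$ is unavoidable. Finally, a dimension-free estimate of $S_n$ requires isoperimetric information about $F_n$. Without it one can use Theorem 10, whose bound is a single posterior expectation.

## 7 Appendix

We first prove three lemmas. For $g_0\in\mathcal N(\delta)$ put $w=e^h/\int e^hdF_n$, so that $w=dG_n/dF_n$. Let $W(u)=\inf\{t:F_n(w\le t)\ge u\}$ be its quantile function. The idea of combining isoperimetric control of these quantiles with the Neyman–Pearson lemma is used for the linear modulus in [9].

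**Lemma 17** *For $0<u,v<1$ we have $W(1-v)\le e^{S_n(u,v)}W(u)$.*

**Proof.** The sets $A=\{w\le W(u)\}$ and $B=\{w\ge W(1-v)\}$ have masses at least $u$ and $v$. Since $\log w$ is admissible, $\delta(A,B)\ge\log W(1-v)-\log W(u)$. ■

Let $\mathcal M$ be the set of admissible $H$ with $F_n(H\le0)\ge1/2$, and put

$$J_n=\sup_{F_n(A)\ge1/2}\int\big(e^{\delta(\theta,A)}-1\big)\,dF_n .$$

If $H\in\mathcal M$ then $H_+\le\delta(\cdot,\{H\le0\})$, so

$$\int_0^\infty e^tF_n(H>t)\,dt=\int\big(e^{H_+}-1\big)\,dF_n\le J_n. \tag{9}$$

**Lemma 18** $J_n/(1+J_n)\le D_n\le2J_n$.

**Proof.** Let $F_n(A)\ge1/2$, $h=\min\{\delta(\cdot,A),m\}$ and $x=\int(e^h-1)\,dF_n$. The prior $g_0\propto e^hf_0$ has $G_n(A)=F_n(A)/(1+x)$, so $d_V(f_n,g_n)\ge x/(1+x)$. Let $m\to\infty$ and take the supremum over $A$.

Conversely, $d_V(f_n,g_n)=2\int(w-1)_+\,dF_n=2\int(1-w)_+\,dF_n$, and $(1-w)_+\le(w^{-1}-1)_+$. One of $\pm\log w$ lies in $\mathcal M$, so (9) gives the upper bound. ■

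In $I_n$ a different set $A$ may be chosen at each distance $r$, whereas in $J_n$ one set must serve for all distances. The next lemma shows that little is lost. It combines the choices made at all distances into a single admissible function.

**Lemma 19** *If $L<\infty$ then $I_n\le13J_n(6+6L)^{12J_n}$.*

**Proof.** Write $J=J_n$, which is finite. If $J=0$ then $\beta_n=0$, so assume $J>0$ and put $\eta=4J$. By (9), each $H\in\mathcal M$ has $F_n(H>\eta)\le1/4$. Hence

$$H,H'\in\mathcal M\quad\Longrightarrow\quad\max\{H,H'\}-\eta\in\mathcal M. \tag{10}$$

Take any $H_1,H_2,\ldots\in\mathcal M$. Applying (10) along a binary tree of depth $j$ gives

$$U_j=\max_{2^j\le i<2^{j+1}}H_i-j\eta\in\mathcal M .$$

Start from $U_m-\eta\in\mathcal M$ and use (10) to combine it successively with $U_{m-1},\ldots,U_0$. With $\ell_i=2\lfloor\log_2i\rfloor+1$, this gives

$$H=\max_{0\le j\le m}\{U_j-(j+1)\eta\}=\max_{1\le i<2^{m+1}}\{H_i-\ell_i\eta\}\in\mathcal M .$$

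Put $r_i=(i+\ell_i)\eta$. If $H_i>r_i$ and $i<2^{m+1}$, then $H>i\eta$. Splitting the first integral in (9) at multiples of $\eta$ therefore gives

$$\sum_{1\le i<2^{m+1}}\eta\,e^{(i-1)\eta}F_n(H_i>r_i)\le J .$$

Take $H_i=\delta(\cdot,A_i)$ and optimise separately over each $A_i$ of mass at least $1/2$. Letting $m\to\infty$, we obtain

$$\sum_{i\ge1}\eta\,e^{(i-1)\eta}\beta_n(r_i)\le J. \tag{11}$$

Now $r_1=2\eta$ and $0<r_{i+1}-r_i\le3\eta$. The function $\beta_n$ is non-increasing, at most $1/2$, and zero on $[L,\infty)$. So (3) gives

$$I_n\le\eta e^{2\eta}+3\sum_{i:\,r_i<L}e^{(\ell_i+4)\eta}\,\eta\,e^{(i-1)\eta}\beta_n(r_i).$$

Let $c=2/\log2<3$. If $r_i<L$ then $i<L/\eta$, so $\ell_i+4\le5+c\log(L/\eta)$. Since $\eta^{-c\eta}\le e^{c/e}<3$, it follows that $e^{(\ell_i+4)\eta}\le3e^{5\eta}(1+L)^{3\eta}$. By (11),

$$I_n\le4Je^{8J}+9Je^{20J}(1+L)^{12J}\le13J(6+6L)^{12J},$$

where the last step uses $e^{20}<6^{12}$. ■

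**Proof of Theorem 8(i).** Let $F_n(A)=q$. The Neyman–Pearson lemma and $\int_0^1W=1$ give

$$G_n(A)\le\int_0^qW(1-v)\,dv,\qquad G_n(A^c)\ge\int_0^{1-q}W(u)\,du .$$

Let $u$ be a $\kappa$-path for $q$. By Lemma 17 and (2),

$$W(1-v)\le\kappa\,W(u(v))\,u'(v)\quad\text{almost everywhere.}$$

Since $u$ is strictly increasing and $W$ has only countably many jumps, $W(u(v))u'(v)$ is almost everywhere the derivative of the increasing function $v\mapsto\int_0^{u(v)}W$. Its integral over $(0,q)$ is therefore at most $\int_0^{1-q}W$. Thus $G_n(A)\le\kappa\,G_n(A^c)$, and taking the infimum over $\kappa$ gives $G_n(A)\le\Psi_n(q)$.

Finally $d_V(f_n,g_n)=2\sup_A\{G_n(A)-F_n(A)\}$, and sets with $F_n(A)\in\{0,1\}$ contribute zero. So $D_n\le V_n$, and Lemma 5 completes the proof. ■

**Proof of Theorem 8(ii).** Fix $q$ and let $A=\{T>z(q)\}$. On $(0,1-q]\times(0,q]$ we have $S_n(u,v)=\omega(z(u)+z(v))$. Assume in Steps 1 and 2 that $\omega$ is bounded.

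*Step 1: (6) has a solution.* The function $S_n$ extends continuously to $[0,1-q]\times[0,q]$, with value $L$ on the axes. Consider the functions $u:[0,q]\to[0,1-q]$ with Lipschitz constant at most $e^L(1-q)/q$. They form a compact convex subset of $C[0,q]$. The map taking $u$ to

$$v\mapsto(1-q)\,\frac{\int_0^v\exp S_n(u(t),t)\,dt}{\int_0^q\exp S_n(u(t),t)\,dt}$$

is continuous and sends this set into itself. By Schauder's theorem it has a fixed point, which solves (6) for some $\kappa>0$.

*Step 2: a least favourable prior.* We adapt the construction in the Korneichuk–Stechkin lemma, which maximises a linear functional under a concave modulus (see [1]). A similar nested pairing occurs in transport with concave cost [14]. Here the pairing depends on the unknown posterior, and is supplied by (6).

Let $(u,\kappa)$ be any solution of (6). Put $x(v)=-z(u(v))$ and $y(v)=z(v)$. As $v$ decreases from $q$ to 0, the intervals $[x(v),y(v)]$ expand continuously, and strictly at both ends, from the point $z(q)$ to the whole line. For $t\in\mathbb R$ let $\Gamma(t)$ be the length of the unique such interval having $t$ as an endpoint.

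The set $\{\Gamma\le\gamma\}$ is the interval in this family of length $\gamma$. So $\Gamma$ carries Lebesgue measure on $\mathbb R$ to Lebesgue measure on $[0,\infty)$. Consequently $\omega'\circ\Gamma$ is a rearrangement of the non-negative, non-increasing function $\omega'$. For any interval $E$ of length $\gamma$ it follows that

$$\int_E\omega'(\Gamma(t))\,dt\le\int_0^\gamma\omega'(t)\,dt=\omega(\gamma), \tag{12}$$

with equality when $E=[x(v),y(v)]$.

Define $\psi(t)=\int_{z(q)}^t\omega'(\Gamma(\tau))\,d\tau$ and $h=\psi\circ T$. By (12), $h$ is admissible and bounded. The equality case and (6) give

$$e^{\psi(y(v))}=e^{\omega(y(v)-x(v))}e^{\psi(x(v))}=\kappa\,u'(v)\,e^{\psi(-z(u(v)))}.$$

Integrating over $0<v<q$, and using that $T$ has the symmetric law of $X$,

$$\int_Ae^h\,dF_n=\int_0^qe^{\psi(z(v))}\,dv=\kappa\int_0^{1-q}e^{\psi(-z(u))}\,du=\kappa\int_{A^c}e^h\,dF_n .$$

So the prior $g_0\propto e^hf_0$ gives $A$ posterior odds $\kappa$, and part (i) implies $\kappa\le\kappa_n(q)$. But $u$ is a $\kappa$-path, so $\kappa_n(q)\le\kappa$. This proves attainment, and the uniqueness of $\kappa$.

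*Step 3: unbounded moduli.* Let $(u_m,\kappa^{(m)})$ solve (6) for $\min\{\omega,m\}$. The corresponding neighbourhoods increase with $m$ and lie in $\mathcal N(\delta)$. By Step 2 and part (i), $\kappa^{(m)}$ increases to some $\kappa^*\le\kappa_n(q)$. It remains to show that $\kappa_n(q)\le\kappa^*$ when $\kappa^*<\infty$.

By Helly's theorem a subsequence of $u_m$ converges pointwise to a function $u$, and $v/\kappa^*\le u(v)\le1-q$. Fatou's lemma gives

$$\kappa^*\{u(v_2)-u(v_1)\}\ge\int_{v_1}^{v_2}\exp S_n(u(t),t)\,dt,\qquad 0<v_1<v_2<q .$$

Thus $u$ is strictly increasing and is a $\kappa^*$-path, as required.

*Step 4: the bounds (7).* For $\gamma>0$ let $t_q(\gamma)$ be the root $t\in(0,1)$ of $z((1-q)t)+z(qt)=\gamma$. Then

$$\mu_q-1=\int_0^\infty t_q(\gamma)\,de^{\omega(\gamma)} .$$

The tail $\bar F(x)=\mathbb P(X>x)$ is log-concave, so $1/\bar F$ is convex. With $u=(1-q)t_q(\gamma)$ and $v=q\,t_q(\gamma)$,

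$$\frac1{q(1-q)t_q(\gamma)}=\frac1u+\frac1v=\frac1{\bar F(z(u))}+\frac1{\bar F(z(v))}\ge\frac2{\bar F(\gamma/2)} .$$

Hence $q(1-q)t_q(\gamma)\le\frac14\mathbb P(2|X|>\gamma)$. Lemma 4 now gives $V_n\le\frac12\mathbb E(e^\xi-1)$.

For the lower bound we may assume that $\omega$ is bounded, by truncation and monotone convergence. Inequality (12) also holds for $\Gamma(t)=2|t|$, so $h=\frac12\operatorname{sgn}(T)\,\omega(2|T|)$ is admissible. For the corresponding prior,

$$d_V(f_n,g_n)\ge2G_n(T>0)-1=\frac{\mathbb E\sinh(\xi/2)}{\mathbb E\cosh(\xi/2)}\ge\mathbb E\tanh(\xi/2).$$

The last step is Chebyshev's association inequality, since $\tanh$ and $\cosh$ both increase on $[0,\infty)$. ■

**Proof of Theorem 8(iii).** Put $\lambda=\log(6+6L)$. If $J_n\le1/(12\lambda)$, Lemma 19 gives $I_n\le13eJ_n$. So in all cases

$$J_n\ge x:=\min\{I_n/(13e),\ 1/(12\lambda)\}.$$

Since $x<0.05$, Lemma 18 gives $D_n\ge x/1.05\ge\min\{I_n/40,\ 1/(13\lambda)\}$. ■

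**Proof of Theorem 9.** Let $m=W(1/2)$. By Lemma 17, $W(1-v)\le me^{s_n(v)}$ and $W(v)\ge me^{-s_n(v)}$. If $m\le1$ then

$$d_V(f_n,g_n)=2\int_0^{1/2}(W(1-v)-1)_+\,dv\le2\int_0^{1/2}\min\{e^{s_n(v)}-1,\ K-1\}\,dv .$$

If $m>1$ then

$$d_V(f_n,g_n)=2\int_0^{1/2}(1-W(v))_+\,dv\le2\int_0^{1/2}\big(1-e^{-s_n(v)}\big)\,dv .$$

Since $K\ge1$ and $1-e^{-s}\le\min\{e^s-1,1\}$, both cases give the result. ■

**Proof of Theorem 10.** Put $Y=\omega(\|\theta-\theta_0\|)$. If $w(\theta_0)\le1$ then $(w-1)_+\le e^Y-1$. Otherwise $(1-w)_+\le1-e^{-Y}\le e^Y-1$. So $D_n\le2R_n$.

For the lower bound we may assume $J_n<\infty$, by Lemma 18. The $2k$ functions $\omega((\theta_i-\theta_{0,i})_\pm)$ lie in $\mathcal M$, so each has mean at most $J_n$ by (9). By subadditivity of $\omega$, their sum is at least $Y$. Markov's inequality then gives $Y-4kJ_n\in\mathcal M$. Using (9) again,

$$1+R_n\le e^{4kJ_n}(1+J_n)\le e^{5kJ_n}.$$

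Thus $J_n\ge x:=(\log2)\min\{1,R_n\}/(5k)$. Since $x<0.14$, Lemma 18 gives $D_n\ge x/1.14\ge\min\{1,R_n\}/(9k)$. ■

The last example shows that no absolute constant bounds $V_n/D_n$ over all posteriors and all bounded tolerances.

**Example 20** Fix $0<\varepsilon<1$ and let $\delta$ be Euclidean distance on $\mathbb R^k$, with basis $\mathbf e_1,\ldots,\mathbf e_k$. For large $t$, let $F_n$ put mass $m_j=e^{-t-j}/k$ at $(t+j)\mathbf e_j$ for $1\le j\le k$, and spread the remaining mass as $N(0,\varepsilon^2\mathrm{Id}_k)$.

The half-space $\{\theta_j\le\varepsilon\}$ shows that $\beta_n(r)\ge m_j$ for $r<t+j-\varepsilon$. Integrating over the unit intervals ending at these points gives $I_n\ge e^{-\varepsilon}(1-e^{-1})>1/5$. So $V_n>1/6$ by Lemma 5.

Now let $F_n(A)\ge1/2$. For large $t$, the set $A$ has a subset $A'$ of Gaussian mass at least $1/3$ inside a centred ball whose radius depends only on $k$. By Gaussian isoperimetry, the Gaussian component contributes $O(\varepsilon)$ to $\int(e^{\delta(\theta,A)}-1)\,dF_n$, uniformly in $k$.

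Put $b_j=\sup_{\theta\in A'}\theta_j$. As $t\to\infty$, the $j$th atom lies within distance $t+j-b_j+o(1)$ of $A$, uniformly in $A$. So the atoms contribute at most $(1+o(1))k^{-1}\sum_je^{-b_j}$. Since $\prod_j\Phi(b_j/\varepsilon)\ge1/3$, every $b_j$ exceeds $-\varepsilon$. For the same reason, for each fixed $b$ the number of indices with $b_j\le b$ is bounded independently of $k$ and $A$. Hence $k^{-1}\sum_je^{-b_j}\to0$ as $k\to\infty$, uniformly in $A$.

Choosing $k$ and then $t$ large gives $D_n\le2J_n=O(\varepsilon)$. Truncating $\delta$ at $L=t+k$ preserves the lower bound on $V_n$ and does not increase $D_n$.
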